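# Preconditioned conjugate gradients for semidefinite least-squares problems with an unknown kernel

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A preconditioned conjugate gradient algorithm is presented for Euclidean least-squares problems with a symmetric positive semidefinite matrix $A$ whose kernel is unknown and may have any dimension. It uses products with $A$ and solves with shifts $M+sI$ of a positive definite matrix $M\succeq A$. If $x^TMx\le\kappa\,x^TAx$ on the range of $A$, it reaches the relative accuracy $\varepsilon$ in $O(\sqrt\kappa\,\ell\ln(2/\varepsilon))$ such operations, where $\ell=1+\ln(K/\kappa)$ and $K\ge\kappa$ bounds the regular condition number of $A$. For $\kappa\ge2$, $K\ge16\kappa$, and small $\varepsilon$, this is optimal among randomized algorithms up to a factor $O(\ln\kappa)$. Without the shifts, the worst-case cost remains proportional to $\sqrt K$. Under the weaker assumption of a regular decomposition with a fixed Euclidean stability constant $\omega$, the factor $\ell$ is replaced by a power of $\ell$. For large $\omega$, the best possible exponent is proved to be $(1+o(1))\log_2\omega$. The analysis assumes exact arithmetic and known bounds on the constants and on the non-zero spectrum of $A$.

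**KEYWORDS** Semidefinite least-squares; preconditioning; regular decomposition; lower bounds

**AMS SUBJECT CLASSIFICATIONS** Primary: 65F08, 65F10; Secondary: 65F20, 68Q17

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be a non-zero symmetric positive semidefinite (SPS) matrix and let $b\in\mathbb R^n$. We consider the problem

$$\min_x\|Ax-b\|\tag{1}$$

and its minimum norm solution $\hat x=A^\dagger b$. Denoting by $Q$ the orthogonal projector onto $\mathrm{Im}A$, we call $x$ an *$\varepsilon$-solution*, $0<\varepsilon<1$, if

$$\|Ax-Qb\|\le\varepsilon\|Qb\|.$$

We assume that the non-zero eigenvalues of $A$ lie in a known interval $[\lambda,\Lambda]$, $\lambda>0$, and put $K=\Lambda/\lambda$. Nothing is known about $\mathrm{Ker}A$.

Dostál and Pospíšil [9] showed that their cgSLS algorithm solves (1) at the asymptotic rate of the conjugate gradient (CG) method for the consistent system $Ax=Qb$. This rate is governed by $\sqrt K$. They closed by suggesting preconditioning, which is well understood for consistent singular systems [12].

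For inconsistent systems there is an obstacle. A symmetric positive definite (SPD) preconditioner changes both the norm of the residual and the norm of the solution [7, 13]. The standard preconditioned formulation preserves $A^\dagger b$ for all $b$ only if the preconditioner respects the range of $A$ exactly [16]. The available remedies use singular preconditioners [13], precondition the normal equations [17], or first compute a basis of a kernel of small dimension [11]. Jiao and Chen [11, Section 2.2], who also consider non-symmetric matrices, doubt that effective fixed preconditioners exist for general inconsistent systems. We are not aware of an earlier method that attains the preconditioned CG rate for (1), even up to logarithms, under the assumptions below.

Here we show that a preconditioner which respects the kernel exactly can be built from the shifts of one which does not. Let $M$ be SPD and $\kappa,\omega\ge1$. We call the pair $(A,M)$ *$(\kappa,\omega)$-regular* if $A\preceq M$ and each $x\in\mathbb R^n$ has a decomposition

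$$x=y+z,\qquad Az=0,\qquad \|y\|_M^2\le\kappa\|x\|_A^2,\qquad \|y\|\le\omega\|x\|.\tag{2}$$

The first inequality in (2), taken alone, says that the non-zero eigenvalues of $M^{-1}A$ are at least $1/\kappa$. This is the usual assumption for consistent systems. The two inequalities together are an algebraic form of the regular decompositions known from $H(\mathrm{curl})$ problems [10]. Unlike the methods of [10], our algorithm needs no representation of the kernel.

For $\omega=1$, condition (2) is equivalent to

$$x^TMx\le\kappa\,x^TAx,\qquad x\in\mathrm{Im}A.\tag{3}$$

In particular, the pair is $(\kappa,1)$-regular whenever

$$\kappa^{-1}M\preceq A+N\preceq M$$

for some SPS matrix $N$ with $\mathrm{Im}N=\mathrm{Ker}A$. Examples of $A+N$ are the regularized matrix $A+\sigma(I-Q)$ and the Hodge Laplacian of an exact sequence. The matrix $N$ only has to exist.

We suppose that $\kappa$ and $\omega$ are known. Enlarging $\Lambda$ if necessary, we also suppose that $K\ge\kappa$, and we write $\ell=1+\ln(K/\kappa)$. An *operation* is a product with $A$ or $M$, or a solve with $M+sI$, $s\ge0$. Arithmetic is exact, and $C$ denotes absolute constants. Our results are as follows.

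- If $\omega=1$, then $O(\sqrt\kappa\,\ell\ln(2/\varepsilon))$ operations give an $\varepsilon$-solution (Theorem 4.1). Up to the factor $\ell$, this is the standard bound for preconditioned CG applied to the unavailable matrix $A+N$.
- For each fixed $\omega$, the same holds with $\ell$ replaced by $\ell^{\log_2(C\omega\ln2\omega)}$ and a constant depending on $\omega$ (Theorem 4.3).
- For small $\varepsilon$, both bounds are nearly optimal among all randomized algorithms that work in every dimension (Theorem 5.1). The first is optimal up to $O(\ln\kappa)$ if $\kappa\ge2$ and $K\ge16\kappa$. In the second, if $\omega\ge7$ and $\kappa\ge132$, the exponent cannot be smaller than $\log_2(\omega/7)$, even when $M$ is a known diagonal matrix. Without shifts, the rate of cgSLS is optimal up to a constant for any $\kappa>1$, even if $\omega=1$.

Two runs of the algorithm give $\hat x$ to the relative error $\varepsilon$, with $\ln(3K/\varepsilon)$ in place of $\ln(2/\varepsilon)$.

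## 2. Equivalent formulation and shifted operators

Let $G=A^{1/2}$. This matrix appears only in the analysis. A vector $x$ solves (1) if and only if $w=Gx$ solves

$$Aw=Gb,\qquad w\in\mathrm{Im}A.\tag{4}$$

Problem (4) is SPD on $\mathrm{Im}A$. Its solution $\hat w=G\hat x$ satisfies

$$\|Gx-\hat w\|_A=\|Ax-Qb\|.\tag{5}$$

In Sections 2–4, $A^{-1}$ denotes the inverse of $A$ on $\mathrm{Im}A$.

Choose an integer $J\ge1$ with $\kappa4^J\ge K$ and define

$$t_j=4^j\lambda,\qquad s_j=\kappa t_j,\qquad S_j=(I+M/s_j)^{-1}\ \ (0\le j<J),\qquad S_J=I.$$

We shall work with

$$L_j=GS_jG\,\big|\,\mathrm{Im}A,\qquad A_j=S_jA,$$

which are related by

$$L_jG=GA_j.\tag{6}$$

Thus any polynomial in the non-commuting operators $L_0,\dots,L_J$ can be applied to $w=Gx$ by applying the same polynomial in $A_0,\dots,A_J$ to $x$. Each factor costs at most two operations.

**Lemma 2.1:** *Let $(A,M)$ be $(\kappa,\omega)$-regular. Then on $\mathrm{Im}A$*

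$$0\prec L_0\preceq\dots\preceq L_J=A,\qquad L_j\preceq s_jI,\qquad L_j^{-1}\preceq\omega^2A^{-1}+t_j^{-1}I.\tag{7}$$

**Proof:** The matrices $S_j$ increase with $j$, which gives the first statement. For $j=J$, the other two follow from $\Lambda\le s_J$ and $\omega\ge1$.

Let $j<J$. We have $S_j\preceq s_jM^{-1}$, and $A\preceq M$ implies $GM^{-1}G\preceq I$. Hence $L_j\preceq s_jI$. For $w\in\mathrm{Im}A$,

$$w^TL_j^{-1}w=\min\{\|y\|^2+\|y\|_M^2/s_j:\ Gy=w\}.$$

Take $x\in\mathrm{Im}A$ with $Gx=w$, so that $\|x\|_A=\|w\|$ and $\|x\|^2=w^TA^{-1}w$. The vector $y$ of (2) is admissible in the minimum and gives the last inequality. ■

The last inequality in (7) is an abstract form of the estimate behind the Cahouet–Chabard preconditioner for the generalized Stokes problem [5, 15]. There a Poisson solver, which corresponds to $A^{-1}$, preconditions a Schur complement, which corresponds to $L_j$. We use the estimate in the opposite direction.

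We also need the Chebyshev smoother of the fourth kind. The following bound is known from Lottes [14], and we include a short proof.

**Lemma 2.2:** *Let $m=\lceil\sqrt{6\kappa}\,\rceil$. There are polynomials $\psi_j$ of degree $m$, with $\psi_j(0)=1$ and only positive zeros, such that*

$$\psi_j(\mu)^2(1+2\mu/t_{j-1})\le1,\qquad 0\le\mu\le s_j.\tag{8}$$

**Proof:** Put $\nu=2m+1$ and $\psi_j(s_j\sin^2\phi)=\sin(\nu\phi)/(\nu\sin\phi)$. Then (8) is equivalent to

$$h(\phi):=\nu^2\csc^2(\nu\phi)-\csc^2\phi\ge8\kappa,\qquad 0<\phi\le\pi/2.$$

Since $h(\phi)=\sum_{i=1}^{\nu-1}\csc^2(\phi+i\pi/\nu)$, the function $h$ is even and convex for $|\phi|<\pi/\nu$. On this interval $h\ge h(0)=(\nu^2-1)/3$. For $\pi/\nu\le\phi\le\pi/2$, we have $\sin\phi\ge2/\nu$ and $h\ge3\nu^2/4$. Finally, $(\nu^2-1)/3\ge4m^2/3\ge8\kappa$. ■

## 3. mcgSLS algorithm

Let $B$ be a polynomial in $L_0,\dots,L_J$ which is SPD on $\mathrm{Im}A$, and let $\mathcal B$ be the same polynomial in $A_0,\dots,A_J$. By (6), $BG=G\mathcal B$. In particular, $\mathcal B$ maps $\mathrm{Ker}A$ into itself. Writing CG for (4) with the preconditioner $B$ in terms of $x$, we get the algorithm in Table 1.

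**Table 1.** Multilevel CG for the SPS least-squares problem (mcgSLS).

| | |
|---|---|
| Step 0. | {*Initialization.*} $x=0$, $r=b$, $p=\mathcal Br$, $v=Ap$, $\tau=r^Tv$ |
| | **while** $\tau$ is not small |
| Step 1. | {*Line search.*} $\alpha=\tau/\Vert v\Vert^2$, $x=x+\alpha p$, $r=r-\alpha v$ |
| Step 2. | {*Preconditioning.*} $z=\mathcal Br$, $u=Az$, $\tau'=r^Tu$ |
| Step 3. | {*New direction.*} $\beta=\tau'/\tau$, $p=z+\beta p$, $v=u+\beta v$, $\tau=\tau'$ |
| | **end while** |
| Step 4. | {*Output.*} Return $x$ and the approximation $b-r$ of $Qb$. |

**Proposition 3.1:** *Let $c_1A^{-1}\preceq B\preceq c_2A^{-1}$ with $c_1>0$, and let $x^i$ and $\tau^i$ denote the values of $x$ and $\tau$ after $i$ iterations. Then the following statements hold:*

(i) *The algorithm is well defined until it solves* (1), *and*
$$c_1\|Ax^i-Qb\|^2\le\tau^i\le c_2\|Ax^i-Qb\|^2.$$

(ii) *The iterates satisfy*
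$$\|Ax^i-Qb\|\le2\left(\frac{\sqrt{c_2/c_1}-1}{\sqrt{c_2/c_1}+1}\right)^i\|Qb\|.$$

(iii) *Let $x$ be an $\varepsilon/(3K)$-solution of* (1), *and let $x'$ be an $\varepsilon/3$-solution of* (1) *with $b$ replaced by $x$. Then $\|Ax'-\hat x\|\le\varepsilon\|\hat x\|$.*

**Proof:** We have $r=b-Ax$, $v=Ap$, $\tau=(Gr)^TB(Gr)$, and $\|v\|^2=(Gp)^TA(Gp)$. Thus $Gx^i$ are the preconditioned CG iterates for (4). Statement (i) follows from $(Gr)^TA^{-1}Gr=\|Qr\|^2$. Statement (ii) follows from (5) and the standard CG bound [1].

For (iii), notice that

$$\|Qx-\hat x\|\le\|Ax-Qb\|/\lambda\le\varepsilon\|Qb\|/(3\Lambda)\le\varepsilon\|\hat x\|/3$$

and $\|Ax'-Qx\|\le\varepsilon\|Qx\|/3\le4\varepsilon\|\hat x\|/9$. ■

For $\omega=1$, we take for $\mathcal B$ a V-cycle in which the shifts play the role of grids. Put $q_j(\mu)=(1-\psi_j(\mu))/\mu$ and $\mathcal B_{-1}=2t_0^{-1}I$. For $j=0,\dots,J$, evaluate $z=\mathcal B_jf$ in three steps:

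$$z=q_j(A_j)f,\qquad z=z+\mathcal B_{j-1}(f-A_jz),\qquad z=z+q_j(A_j)(f-A_jz).\tag{9}$$

Finally, set $\mathcal B=\mathcal B_J$. Each level requires $2m$ products with $A_j$.

## 4. Convergence and error bounds

### 4.1. Spectral equivalence on the range

For $\omega=1$, the last inequality in (7) has the form of the approximation property of multigrid theory. The proof of the following theorem adapts the classical analysis of the V-cycle [3, 4, 14].

**Theorem 4.1:** *Let $(A,M)$ be $(\kappa,1)$-regular and let $J=\max\{1,\lceil\log_4(K/\kappa)\rceil\}$. Then mcgSLS with the preconditioner* (9) *satisfies*

$$\|Ax^i-Qb\|\le2(3-2\sqrt2)^i\|Qb\|.$$

*Each iteration requires $2m(J+1)+1$ products with $A$ and $2mJ$ shifted solves, where $m=\lceil\sqrt{6\kappa}\,\rceil$. Hence $O(\sqrt\kappa\,\ell\ln(2/\varepsilon))$ operations give an $\varepsilon$-solution.*

**Proof:** The operators on $\mathrm{Im}A$ that correspond to (9) are $B_{-1}=2t_0^{-1}I$ and

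$$B_j=(I-\psi_j(L_j)^2)L_j^{-1}+\psi_j(L_j)B_{j-1}\psi_j(L_j).$$

We claim that for $0<\alpha\le1\le\beta$,

$$\alpha L_j^{-1}\preceq B_{j-1}\preceq2\beta(L_j^{-1}+t_{j-1}^{-1}I)\quad\Longrightarrow\quad\alpha L_j^{-1}\preceq B_j\preceq2\beta L_j^{-1}.\tag{10}$$

The spectrum of $L_j$ lies in $(0,s_j]$, where $\psi_j^2\le1$. This gives the lower bound. The upper bound follows from (8), since

$$1-\psi_j^2+2\beta\psi_j^2(1+\mu/t_{j-1})\le\beta\big(1+\psi_j^2(1+2\mu/t_{j-1})\big)\le2\beta.$$

We apply (10) with $\alpha=\beta=1$. For $j=0$, its hypothesis holds because $L_0^{-1}\preceq A^{-1}+t_0^{-1}I\preceq2t_0^{-1}I$. For $j\ge1$, induction and (7) give

$$L_j^{-1}\preceq L_{j-1}^{-1}\preceq B_{j-1}\preceq2L_{j-1}^{-1}\preceq2(A^{-1}+t_{j-1}^{-1}I)\preceq2(L_j^{-1}+t_{j-1}^{-1}I).$$

Thus $A^{-1}\preceq B_J\preceq2A^{-1}$, and Proposition 3.1 applies. ■

For $M=\Lambda I$ and $\kappa=K$, we recover the order $\sqrt K\ln(2/\varepsilon)$ of the unpreconditioned method.

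**Remark 4.2:** The shifted solves need not be exact. Let $S_j$, $j<J$, be replaced by symmetric $\tilde S_j$ with

$$(1+1/J)^{-1}S_j\preceq\tilde S_j\preceq S_j.$$

Then $\alpha$ and $\beta$ in (10) deteriorate at most by the factor $1+1/J$ per level, so that $c_2/c_1\le2(1+1/J)^{2J+1}\le2e^3$. Such $\tilde S_j$ can be obtained by $O(\ln2J)$ Chebyshev steps with any SPD preconditioner that is spectrally equivalent to $M+s_jI$ with known uniform constants.

### 4.2. General regular decompositions

For $\omega>1$, the preceding argument would lose the factor $\omega^2$ on each level. We therefore bisect the set of levels, so that such a loss occurs only $\log_2J$ times. The construction uses the ideas of auxiliary space preconditioning [20] and of polynomial stabilization [2].

**Theorem 4.3:** *Let $(A,M)$ be $(\kappa,\omega)$-regular, and let $d\ge0$ be an integer with $K\le\kappa4^{2^d}$. Then there is a preconditioner, constructed below from $\kappa,\omega,\lambda$, and $d$, with which mcgSLS finds an $\varepsilon$-solution in at most*

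$$C\sqrt\kappa\,(C\omega\ln2\omega)^d\ln(2/\varepsilon)$$

*operations.*

The smallest admissible $d$ satisfies $d\le\log_2\ell+1$. This gives the bound stated in the introduction.

**Proof:** Let $J=2^d$. For $0\le i<k\le J$ and $v,w\in\mathrm{Im}A$, put

$$H_{ik}=L_k+t_iI,\qquad\Phi_{ik}(v;w)=\|v\|_{L_k}^2+t_i\|v-w\|^2.$$

The minimizer of $\Phi_{ik}(\cdot\,;w)$ is $v^*=t_iH_{ik}^{-1}w$, and

$$\Phi_{ik}(v;w)=\Phi_{ik}(v^*;w)+\|v-v^*\|_{H_{ik}}^2.\tag{11}$$

By (7), $L_i^{-1}\preceq\omega^2(L_k^{-1}+t_i^{-1}I)$. Hence

$$\Phi_{ik}(v^*;w)=w^T(L_k^{-1}+t_i^{-1}I)^{-1}w\le\omega^2\|w\|_{L_i}^2.\tag{12}$$

For each interval $[i,k]$ obtained by repeated bisection of $[0,J]$, we construct polynomials $Y_{ik}$ and $F_{ik}$ in $L_0,\dots,L_J$ such that $Y_{ik}$ is symmetric and

$$\tfrac12H_{ik}^{-1}\preceq Y_{ik}\preceq\tfrac32H_{ik}^{-1},\tag{13}$$

$$\Phi_{ik}(F_{ik}w;w)\le2\omega^2\|w\|_{L_i}^2,\qquad w\in\mathrm{Im}A.\tag{14}$$

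*Intervals of length one.* Let $k=i+1$ and $t=t_i$. The spectrum of $H_{ik}$ lies in $[t,(4\kappa+1)t]$, so $O(\sqrt\kappa)$ Chebyshev steps define $Y_{ik}$ satisfying (13). Let $F_{ik}=f(L_k)$, where

$$f(\mu)=\frac{t+\mu\,\psi_k(\mu)/\psi_k(-t)}{\mu+t}.$$

The numerator vanishes at $\mu=-t$, so $f$ is a polynomial of degree $m$. Since $\psi_k(-t)\ge1$ and $\mu\psi_k(\mu)^2\le t$ on $[0,s_k]$, we have on this interval

$$(\mu+t)\Big(f(\mu)-\frac t{\mu+t}\Big)^2\le\frac{\mu t}{\mu+t}.$$

Thus for $v=F_{ik}w$, the second term in (11) does not exceed the first one, and (14) follows from (12).

*Construction of $Y_{ik}$.* Let $j=(i+k)/2$, $H=H_{ik}$, and $F=F_{jk}$. Consider

$$\bar D=FH_{ij}^{-1}F^T+\omega^2H_{jk}^{-1}.$$

Using $2t_i\le t_j$ and (14), we get

$$\|Fw\|_H^2\le\Phi_{jk}(Fw;w)+2t_i\|w\|^2\le2\omega^2\|w\|_{H_{ij}}^2.$$

This is equivalent to $FH_{ij}^{-1}F^T\preceq2\omega^2H^{-1}$. Since $H\preceq H_{jk}$, it follows that $\bar D\preceq3\omega^2H^{-1}$.

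For the lower bound, recall that

$$w^T\bar D^{-1}w=\min\{\|u\|_{H_{ij}}^2+\omega^{-2}\|v\|_{H_{jk}}^2:\ Fu+v=w\}.$$

Take $u=w$ and $v=w-Fw$. Then $\|u\|_{H_{ij}}\le\|w\|_H$ and

$$\|v\|_{H_{jk}}^2\le2\|w\|_{L_k}^2+2\Phi_{jk}(Fw;w)\le6\omega^2\|w\|_H^2.$$

Hence $\bar D\succeq H^{-1}/7$. By (13), the computable operator $D=FY_{ij}F^T+\omega^2Y_{jk}$ satisfies

$$\tfrac1{14}H^{-1}\preceq D\preceq\tfrac92\omega^2H^{-1}.$$

Therefore $O(\omega)$ Chebyshev steps for $H$, preconditioned by $D$, define a symmetric $Y_{ik}$ satisfying (13).

*Construction of $F_{ik}$.* Put $v_1=F_{ij}w$ and $v_2=F_{jk}v_1$. Using $2t_i\le t_j$ and (14) twice, we get

$$\Phi_{ik}(v_2;w)\le\Phi_{jk}(v_2;v_1)+2t_i\|v_1-w\|^2\le2\omega^2\Phi_{ij}(v_1;w)\le4\omega^4\|w\|_{L_i}^2.$$

Starting from $v=v_2$, carry out $\lceil\log_22\omega\rceil$ steps

$$v=v+Y_{ik}(t_iw-Hv),$$

and denote the result by $F_{ik}w$. By (13), each step at least halves $\|v-v^*\|_H$. The second term in (11) is thus reduced to at most $\omega^2\|w\|_{L_i}^2$, and (12) gives (14).

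*Cost.* Since the $L_j$ and $Y_{ik}$ are symmetric, $F_{ik}^T$ is evaluated by carrying out the same steps in reverse order, at the same cost. Let $\gamma_l$ denote the largest cost of $Y_{ik}$, $F_{ik}$, and $F_{ik}^T$ for $k-i=2^l$. Then

$$\gamma_0\le C\sqrt\kappa,\qquad\gamma_{l+1}\le C\omega\ln(2\omega)\,\gamma_l.$$

Finally, $H_{0J}=A+\lambda I$, so $B=Y_{0J}$ satisfies $\frac14A^{-1}\preceq B\preceq\frac32A^{-1}$. Proposition 3.1 completes the proof. ■

## 5. Lower bounds

We now allow arbitrary randomized algorithms. An algorithm receives $b$ and the parameters, chooses its operations and their arguments adaptively, and may do any other computation free of charge. It must return an $\varepsilon$-solution with probability at least $1/2$ for every problem, of any dimension, in the stated class. The non-zero eigenvalues of $A$ lie in $[1,K]$, and $k$ denotes the largest number of operations used.

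**Theorem 5.1:** *Let $0<\varepsilon<1/6$.*

(i) *If $\kappa\ge2$ and $K\ge16\kappa$, then any algorithm for the $(\kappa,1)$-regular pairs satisfies*
$$k+2\ge\frac{\sqrt{2\kappa}\,\lfloor\log_{16}(K/\kappa)\rfloor}{18+3\log_4(2\kappa)}\,\ln\frac1{6\varepsilon}.$$

(ii) *If $\kappa>1$ and $K>1$, then any algorithm for the $(\kappa,1)$-regular pairs that uses only products with $A$, $M$, and $M^{-1}$ satisfies*
$$k+2\ge\frac{\sqrt K-1}2\,\ln\frac1{6\varepsilon}.$$

(iii) *Let $\omega\ge7$, $\kappa\ge132$, and $K\ge\kappa\,\omega^{2^{d+2}}$ for an integer $d\ge1$. Then any algorithm for the $(\kappa,\omega)$-regular pairs satisfies*
$$k+2\ge\frac12\left(\sqrt{\frac\kappa{132}}\Big(\frac\omega7\Big)^d-1\right)\ln\frac1{6\varepsilon}.$$
*This holds even if $M$ is a diagonal matrix known to the algorithm and only the products with $A$ are counted.*

For fixed $\omega$ and $K/\kappa\to\infty$, the largest admissible $d$ in (iii) is $\log_2\ell-O(1)$. Together with Theorem 4.3, this places the best exponent of $\ell$ between

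$$\log_2(\omega/7)\qquad\text{and}\qquad\log_2(C\omega\ln2\omega).$$

Taking instead $\kappa=132$, $d=1$, and $\omega\to\infty$ shows that the second inequality in (2) cannot be omitted. Without it, the cost grows at least like a power of $K$.

### 5.1. Reduction to Krylov spaces

We first remove randomization and adaptivity by means of rotational invariance, in the spirit of [6, 8, 18]. We need a version for several operators which keeps a diagonal matrix fixed.

Let the coordinates of $\mathcal H=\mathbb R^{n_*}$ be split into groups, so that $\mathcal H=\bigoplus_\alpha\mathcal H_\alpha$. Call a subspace *graded* if it is the sum of its intersections with the $\mathcal H_\alpha$. Let $A_*,M_*,b_*$ be a problem on $\mathcal H$ with the range projector $Q_*$. Given the matrices $O_1,\dots,O_k$ of admissible operations, let $V_0$ be the smallest graded subspace containing $b_*$, and let $V_i$ be the smallest one containing $V_{i-1}+O_iV_{i-1}$.

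Identify $\mathcal H\otimes\mathbb R^{n'}$ with the space of $n_*\times n'$ matrices. For an orthogonal transformation $U$ which preserves each block $\mathcal H_\alpha\otimes\mathbb R^{n'}$, define

$$A=U(A_*\otimes I)U^T,\qquad M=U(M_*\otimes I)U^T,\qquad b=U(b_*\otimes e_1).\tag{15}$$

This construction preserves the spectrum and $(\kappa,\omega)$-regularity. If $M_*$ is a multiple of the identity on each $\mathcal H_\alpha$, then $M$ is diagonal and does not depend on $U$.

**Lemma 5.2:** *Suppose that $Q_*b_*\ne0$ and that $\|A_*v-Q_*b_*\|\ge\eta\|Q_*b_*\|$ for all admissible $O_1,\dots,O_k$ and all $v\in V_k$. Let $n'=8(k+1)n_*+2$. If an algorithm with $k$ operations finds an $\varepsilon$-solution of each problem* (15) *with probability at least $1/2$, then $\varepsilon\ge\eta/2$.*

**Proof:** Fix the random choices of the algorithm, and let the blocks of $U$ be independent and Haar distributed. We gradually reveal $U$ on a subspace

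$$W=V\otimes e_1+\mathcal H\otimes E,$$

starting with $V=V_0$ and $E=\{0\}$. Each revealed quantity is the image under $U$ or $U^T$ of a vector in one block, chosen on the basis of the earlier quantities. Consequently, given the history, $U$ remains uniformly distributed among the block preserving isometries of $W^\perp$ onto $(UW)^\perp$.

Let $x$ be the argument of the next operation, or the final output. Split its component in $(UW)^\perp$ into blocks $x_\alpha$, and reveal all $U^Tx_\alpha$. If some $x_\alpha$ is zero, use any non-zero vector in the same block of $(UW)^\perp$ instead. Up to positive factors, the revealed vectors are distributed as the blocks of a standard Gaussian element $X$ of $W^\perp$.

Enlarge $E$ by the row space of $X$, which does not depend on these factors. Now $U^Tx\in V\otimes e_1+\mathcal H\otimes E$. If $x$ is the argument of the $i$th operation, also replace $V=V_{i-1}$ by $V_i$. Then reveal $U$ on the new $W$, which determines the result of the operation.

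Let us show that $E$ stays nearly orthogonal to $e_1$. Before an enlargement, let $e'$ be the normalized projection of $e_1$ onto $E^\perp$. The rows of $X$ lie in $E^\perp$. In an orthonormal basis of $E^\perp$ starting with $e'$, we have $X=[h,\Gamma]$. Here $h$ is standard Gaussian in $V^\perp$, and $\Gamma$ is an independent standard Gaussian matrix with $n''\ge n'-kn_*-1$ columns. The squared norm of the projection of $e'$ onto the row space of $X$ is

$$h^T(hh^T+\Gamma\Gamma^T)^{-1}h\le h^T(\Gamma\Gamma^T)^{-1}h.$$

By the formula for the mean of an inverse Wishart matrix, its expectation is at most

$$\frac{n_*}{n''-n_*-1}\le\frac1{7(k+1)}.$$

After $k+1$ enlargements, the expectation of $1-\mathrm{dist}(e_1,E)^2$ is therefore at most $1/7$. By Markov's inequality, $\mathrm{dist}(e_1,E)\ge1/2$ with probability at least $17/21$.

The output satisfies $U^Tx\in v\otimes e_1+\mathcal H\otimes E$ with $v\in V_k$. Multiplying the matrix $U^T(Ax-Qb)$ by the final vector $e'$, we get

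$$\|Ax-Qb\|\ge\mathrm{dist}(e_1,E)\,\|A_*v-Q_*b_*\|.$$

Hence the relative error is at least $\eta/2$ with probability at least $17/21$. Averaging over the random choices of the algorithm gives a fixed $U$ for which this remains true. ■

### 5.2. A family of benchmarks

The next lemma is a discrete form of a classical estimate by Blaschke products (cf. [19]). Its nodes do not depend on the poles.

**Lemma 5.3:** *Let $\Xi>0$, $k\ge0$, and $\theta(\zeta)=\sqrt{(1+\Xi/\zeta)/(1+\Xi)}$. There are finitely many nodes $\xi_l\in[0,\Xi]$ such that for all $\zeta_1,\dots,\zeta_k\in[2,\infty]$ and all polynomials $P$ of degree at most $k$,*

$$\sum_l\left(\frac1{1+\xi_l}-\frac{P(\xi_l)}{\prod_{i=1}^k(1+\xi_l/\zeta_i)}\right)^2\ge\frac19\prod_{i=0}^k\left(\frac{1-\theta(\zeta_i)}{1+\theta(\zeta_i)}\right)^2\sum_l\frac1{1+\xi_l},\tag{16}$$

*where $\zeta_0=\infty$.*

**Proof:** Substitute $\xi=\Xi(2-z-z^{-1})/4$, $|z|=1$. Put $a_i=\sqrt{1+\Xi/\zeta_i}$ and $\rho_i=(a_i-1)/(a_i+1)$. Then

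$$1+\xi/\zeta_i=\frac{a_i(1-\rho_iz)(z-\rho_i)}{(1-\rho_i^2)\,z}.$$

The same formula holds for $1+\xi$, with $a=\sqrt{1+\Xi}$ and $\rho=(a-1)/(a+1)$. In particular, the mean of $1/(1+\xi)$ over the circle is $1/a$.

Let $\mathcal E(z)$ be the difference on the left of (16), and let $\beta(z)=\prod_{i=1}^k(z-\rho_i)/(1-\rho_iz)$. Since $z^kP(\xi)$ is a polynomial in $z$, the only pole of $\mathcal E\beta$ in the closed unit disc is $\rho$. Thus

$$\frac1{2\pi\mathrm i}\oint\frac{\mathcal E(z)\beta(z)}{1-\rho z}\,dz=\frac{\rho\,\beta(\rho)}{a(1-\rho^2)}.$$

On the circle $|\beta|=1$, and the mean of $|1-\rho z|^{-2}$ is $(1-\rho^2)^{-1}$. By the Cauchy–Schwarz inequality and $1-\rho^2\le4/a$, the mean of $\mathcal E^2$ is at least $\rho^2\beta(\rho)^2/(4a)$. Moreover,

$$\frac{\rho-\rho_i}{1-\rho\rho_i}=\frac{a-a_i}{a+a_i}=\frac{1-\theta(\zeta_i)}{1+\theta(\zeta_i)},\qquad i=0,\dots,k.$$

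This proves (16) with means in place of sums and $1/4$ in place of $1/9$.

The minimum over $P$ is a quotient of two Gram determinants. These determinants and the right-hand side are positive and continuous functions of $(1/\zeta_i)\in[0,1/2]^k$. The Riemann sums over equidistant points of the circle converge uniformly on this compact set, so (16) holds for sufficiently many such points. ■

Our benchmarks are determined by a non-zero matrix $T$, a positive diagonal matrix $\Delta$, and a number $\bar c>0$. Let $v_0$ be a unit vector with $T^TTv_0=\|T\|^2v_0$. For $0\le c\le\bar c$, put

$$Z=\begin{pmatrix}I\\cT\end{pmatrix},\qquad A(c)=Z\Delta Z^T,\qquad b(c)=\begin{pmatrix}v_0\\0\end{pmatrix},\qquad\xi=c^2\|T\|^2,\qquad\Xi=\bar c^{\,2}\|T\|^2.$$

The orthogonal projection of $b(c)$ onto $\mathrm{Im}A(c)$ is $Zv_0/(1+\xi)$, and its squared norm is $1/(1+\xi)$.

The matrices $M(c)$ will be specified below. We define $A_*,M_*,b_*$ as the direct sums over the nodes given by Lemma 5.3 with $k+1$ in place of $k$. The group $\mathcal H_\alpha$ collects the $\alpha$th coordinates at all nodes.

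We say that a vector has *degree $i$* if its upper coordinates are polynomials in $\xi$ of degree at most $i$ and its lower coordinates are $c$ times such polynomials. These vectors form a graded subspace. The vector $b_*$ has degree zero, and $A_*$ raises the degree by at most one.

Suppose that every admissible operation raises the degree by at most one. Then $A_*v$ has degree $k+1$ for $v\in V_k$. Take the scalar product of its upper part with $v_0$, and apply Lemma 5.3 with all $\zeta_i=\infty$. By Lemma 5.2, $6\varepsilon\ge((a-1)/(a+1))^{k+2}$ with $a=\sqrt{1+\Xi}$. Hence

$$k+2\ge\frac{\sqrt{1+\Xi}-1}2\,\ln\frac1{6\varepsilon}.\tag{17}$$

### 5.3. Benchmark with independent scales

**Proof of Theorem 5.1(i) and (ii):** Let $\delta>0$, $T=I_J$, $\Delta=\mathrm{diag}(1,4,\dots,4^{J-1})$, $v_0=J^{-1/2}(1,\dots,1)^T$, and

$$M(c)=A(c)+\mathrm{diag}(0,\delta\Delta).$$

The matrices split into $J$ blocks

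$$4^j\begin{pmatrix}1&c\\c&\xi\end{pmatrix},\qquad4^j\begin{pmatrix}1&c\\c&\xi+\delta\end{pmatrix},\qquad0\le j<J.$$

Since $\delta\xi\le\delta(1+\xi)^2/4$, condition (3) holds with the constant $1+\delta/4$. The non-zero eigenvalues of $A(c)$ are $4^j(1+\xi)$. With $\sigma=s/4^j$, the $j$th block of $(M(c)+sI)^{-1}$ is

$$\frac{4^{-j}}{(1+\sigma)(\delta+\sigma)(1+\xi/\zeta)}\begin{pmatrix}\xi+\delta+\sigma&-c\\-c&1+\sigma\end{pmatrix},\qquad\zeta=\frac\delta\sigma+1+\delta+\sigma.\tag{18}$$

To prove (ii), take $J=1$, $\delta=4(\kappa-1)$, and $\Xi=K-1$. For $s=0$ we have $\zeta=\infty$. Thus $A$, $M$, and $M^{-1}$ raise the degree by at most one, and (17) applies.

To prove (i), take

$$\delta=2\kappa,\qquad J=\lfloor\log_{16}(K/\kappa)\rfloor,\qquad1+\Xi=\delta4^J.$$

The pair is then $(\kappa,1)$-regular, and the non-zero eigenvalues of $A(c)$ lie in $[1,K]$. By (18), for $v\in V_k$ the $j$th upper coordinate of $A_*v$ has the form

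$$P_j(\xi)\Big/\prod_{i=1}^{k+1}(1+\xi/\zeta_{ij}),\qquad\deg P_j\le k+1,$$

where $\zeta_{ij}=\infty$ for the products with $A$ or $M$. We also put $\zeta_{0j}=\infty$.

Since $\zeta_{ij}\ge9$ and $1+\Xi\ge16$, the numbers $\theta_{ij}=\theta(\zeta_{ij})$ satisfy

$$\theta_{ij}^2\le(1+\Xi)^{-1}+\zeta_{ij}^{-1}<1/4.$$

Hence $(1-\theta_{ij})/(1+\theta_{ij})\ge\exp(-3\theta_{ij})$.

A single shift can help only on a few scales. Indeed, $\zeta\ge\max\{\delta/\sigma,\delta,\sigma\}$, and at most $1+\log_4\delta$ of the values $\sigma=s/4^j$ lie in $[1,\delta]$. Summing the two geometric tails, we get for each $i$

$$\sum_j\theta_{ij}\le\frac{J2^{-J}}{\sqrt\delta}+\frac{5+\log_4\delta}{\sqrt\delta}\le\frac{6+\log_4\delta}{\sqrt\delta}.$$

Lemma 5.3 and the convexity of the exponential function now give

$$\frac{\|A_*v-Q_*b_*\|^2}{\|Q_*b_*\|^2}\ge\frac1{9J}\sum_j\exp\Big(-6\sum_{i=0}^{k+1}\theta_{ij}\Big)\ge\frac19\exp\left(-\frac{6(k+2)(6+\log_4\delta)}{J\sqrt\delta}\right).$$

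Statement (i) follows by Lemma 5.2. ■

### 5.4. Benchmark with nested scales

For (iii), we need a matrix $T$ with a very large norm whose graph still admits a regular decomposition. Let $g=\omega/7\ge1$. We define recursively a linear functional $\varphi_d$ on $\mathbb R^{2^d}$ and a matrix $T_d$ with $2^d$ columns and $2^{d+1}-1$ rows. We start with $\varphi_0(u)=T_0u=u$. For $u=(u_L,u_R)$ split into halves, we put

$$\varphi_{d+1}(u)=g\varphi_d(u_L)+\tfrac12\varphi_d(u_R),\qquad T_{d+1}u=\big(T_du_L,\ g\varphi_d(u_L),\ T_du_R\big).$$

By induction and the Cauchy–Schwarz inequality, $\varphi_d(u)^2\le\frac43\|T_du\|^2$. It follows that

$$(T_du)_{2j-1}=u_j,\qquad(T_du)_i^2\le\tfrac43g^2\sum_{l<i}(T_du)_l^2\quad\text{for even }i.\tag{19}$$

Since $\varphi_d(e_1)=g^d$, the middle entry of $T_de_1$ is $g^d$. Thus $\|T_d\|\ge g^d$.

Let $Z$ be defined by $T=T_d$. Assign the *level* $2j-1$ to the $j$th upper coordinate of $Zu$ and the level $i$ to its $i$th lower coordinate. By (19), the entries of $Zu$ up to a given level depend only on the entries of $u$ up to that level. Let $|v|_i$ and $|v|_{\le i}$ denote the Euclidean norms of the entries of $v$ of level $i$ and of levels at most $i$, respectively.

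The following lemma shows that any initial part of $Zu$ can be continued at a cost that does not depend on $d$.

**Lemma 5.4:** *For each $u$, $c$, and $i\ge0$, there is $u'$ such that $Zu'$ and $Zu$ agree on the levels at most $i$ and $\|Zu'\|^2\le7g^2|Zu|_{\le i}^2$.*

**Proof:** We prove by induction on $d$ a stronger statement. Besides $u'$, there is $u''$ with $\varphi_d(u'')=\varphi_d(u')$ and

$$\|Zu'\|^2+6g^2\|Zu''\|^2\le(1+6g^2)|Zu|_{\le i}^2.\tag{20}$$

For $d=0$, take $u'=u''=0$ if $i=0$ and $u'=u''=u$ otherwise. In the step from $d$ to $d+1$, we use

$$\|Zu\|^2=\|Zu_L\|^2+c^2g^2\varphi_d(u_L)^2+\|Zu_R\|^2.$$

If $i<2^{d+1}$, apply the hypothesis to $u_L$ and $i$, and put $u'=(u_L',-2gu_L'')$ and $u''=0$. Then $\varphi_{d+1}(u')=0$. Since $c^2\varphi_d(u_L')^2=c^2\varphi_d(u_L'')^2\le\frac43\|Zu_L''\|^2$, we get

$$\|Zu'\|^2\le\|Zu_L'\|^2+(\tfrac43+4)g^2\|Zu_L''\|^2,$$

which gives (20).

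If $i\ge2^{d+1}$, apply the hypothesis to $u_R$ and $i-2^{d+1}$, and put $u'=(u_L,u_R')$ and $u''=(u_L,u_R'')$. The left half and the middle entry then contribute equally to both sides of (20). ■

**Proof of Theorem 5.1(iii):** Let $R=4g^2$. Let $D$ be the diagonal matrix with the entry $R^i$ at each coordinate of level $i$, and let $\Delta$ be its upper block. Put

$$M(c)=\frac\kappa{44}D,\qquad1+2\bar c^{\,2}=\frac\kappa{44},$$

so that $\bar c^{\,2}\ge\kappa/132$. We write $A=A(c)$ and $M=M(c)$, and recall that $(Zu)^TA^\dagger Zu=u^T\Delta^{-1}u$.

*Spectrum.* By (19), the sum $\Sigma=\sum_iR^{-i}(T_du)_i^2$ satisfies

$$\Sigma\le u^T\Delta^{-1}u+\frac{4g^2}{3(R-1)}\,\Sigma\le u^T\Delta^{-1}u+\tfrac12\Sigma.$$

Hence $Z^TD^{-1}Z\preceq(1+2c^2)\Delta^{-1}$, and therefore $A\preceq(1+2c^2)D\preceq M$. The non-zero eigenvalues of $A$ are those of $\Delta^{1/2}Z^TZ\Delta^{1/2}\succeq I$. They are bounded above by $\kappa R^{2^{d+1}}\le\kappa\,\omega^{2^{d+2}}\le K$.

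*Regularity.* We first show that for $t>0$ and $v=Zu$,

$$v^T(A+tI)^{-1}v\le22\,v^T(D+tg^{-2}I)^{-1}v.\tag{21}$$

Let $i\ge0$ be the smallest integer with $R^{i+1}>t/g^2$. Replace the entries of $u$ above level $i$ by zeros, and apply Lemma 5.4 to the resulting vector at the odd one of the levels $i$ and $i+1$. We get a vector $u'$ which agrees with $u$ up to level $i$, has no non-zero entry of level $i+1$, and satisfies $\|Zu'\|^2\le7g^2|v|_{\le i}^2$.

Using the splitting $v=Zu'+Z(u-u')$ and $R^{i+2}>4t$, we obtain

$$\begin{aligned}v^T(A+tI)^{-1}v&\le t^{-1}\|Zu'\|^2+(u-u')^T\Delta^{-1}(u-u')\\&\le(t^{-1}+2R^{-i-2})\|Zu'\|^2+2\sum_{l>i}R^{-l}|v|_l^2\\&\le11\sum_l\min\{g^2/t,\,R^{-l}\}\,|v|_l^2.\end{aligned}$$

This implies (21).

For any SPD matrix $W$,

$$\min_{Az=0}\|x-z\|_W^2=\max_{v\in\mathrm{Im}A}\big(2v^Tx-v^TW^{-1}v\big).$$

By (21), each $x$ thus has a decomposition $x=y+z$ with $Az=0$ and

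$$\|y\|_D^2+tg^{-2}\|y\|^2\le22\big(\|x\|_A^2+t\|x\|^2\big).$$

If $Ax\ne0$, the choice $t=\|x\|_A^2/\|x\|^2$ gives $\|y\|_M^2\le\kappa\|x\|_A^2$ and $\|y\|^2\le44g^2\|x\|^2\le\omega^2\|x\|^2$. If $Ax=0$, take $y=0$. Hence the pair is $(\kappa,\omega)$-regular, and so are direct sums of such pairs.

*Conclusion.* The matrix $M_*$ is a multiple of the identity on each $\mathcal H_\alpha$. Therefore $M$ in (15) is a fixed diagonal matrix, which can be given to the algorithm. The only remaining operation is the product with $A$, and (17) applies with

$$\Xi=\bar c^{\,2}\|T_d\|^2\ge\frac\kappa{132}\Big(\frac\omega7\Big)^{2d}.$$

This proves (iii). ■

## 6. Comments and conclusions

We have shown that an inconsistent SPS least-squares problem can be preconditioned without any representation of the kernel, provided that the preconditioner admits a regular decomposition with a fixed $\omega$ and can be inverted with shifts. The cost is then the standard preconditioned CG bound multiplied by a power of a logarithm, and the power is one if $\omega=1$. Theorem 5.1 shows that neither the stability of the decomposition nor the shifts can be dropped in the worst case.

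The results also apply to two related problems. For a rank-deficient rectangular matrix $X$, the minimum norm least-squares solution is $X^\dagger h=(X^TX)^\dagger X^Th$, so it suffices that $(X^TX,M)$ be regular.

For weighted least-squares problems, let $\Pi$ be an orthogonal projector that is cheap to apply, and let $W$ be a positive diagonal matrix. Put $A=W^{1/2}\Pi W^{1/2}$ and $M=W$. The shifted solves are then trivial, and $W^{-1/2}QW^{1/2}$ is the $W$-orthogonal projector onto $\mathrm{Im}\,\Pi$. If this pair is regular with fixed $\kappa$ and $\omega$, the number of applications of $\Pi$ is polylogarithmic in the ratio of the extreme weights, instead of proportional to its square root.

Several questions remain open. The bounds for $\omega=1$ differ by a factor $O(\ln\kappa)$, and the two exponents for large $\omega$ differ by $O(\ln\ln\omega)$. The lower bounds use problems with a large dimension and a large kernel. We have not analysed rounding errors or carried out numerical experiments.
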